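# SIGNED AVERAGING OF ROBBINS–MONRO ITERATES BELOW THE CRITICAL GAIN: THE DIMENSION-FREE MINIMAX EXPONENT AND FIXED-WIDTH CONFIDENCE REGIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how accurately a projected Robbins–Monro run with gain $c/n$ locates its root when the gain condition fails. The noise has bounded variance. The drift is strongly monotone about the root and Hölder smooth of order $s>1$, and its negative Jacobian at the root is symmetric with least eigenvalue at least $\lambda$. For $a=c\lambda<1/2$, the iterates and all their convex combinations have worst-case error at least of order $n^{-a}$. We prove that an explicit signed average, with Bessel weights, has error $n^{-\beta}$ up to logarithmic factors, in probability and uniformly in the dimension, where

$$\beta=\min\bigl\{\sqrt{a(1-a)},\;a\sqrt{2s-1}\bigr\}.$$

No estimator based on the iterates and responses has a larger worst-case exponent, once the dimension may be of order $\log n$. Given the smoothness and noise bounds and a monotonicity floor, we also construct a sequential confidence ball of radius $\varepsilon$ with guaranteed coverage. Without knowing $\lambda$, it stops with probability tending to one within $\varepsilon^{-1/\beta}$ observations, up to logarithmic factors. This exponent is optimal in the same sense.

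**MSC (2020):** 62L20; 62L12; 62C20; 62N02.

**Key words:** stochastic approximation, gain condition, iterate averaging, extrapolation, minimax rate, fixed-width confidence regions.

## 1. Introduction

The Robbins–Monro recursion [18] with gain $c/n$ converges at rate $n^{-1/2}$ when $c\lambda>1/2$, where $\lambda$ is the least eigenvalue of the negative Jacobian of the drift at the root. For a score recursion this matrix is the Fisher information, which under right censoring depends on an unknown censoring law. Boltaeva [4] used the Polyak–Ruppert average [15, 19] of such a recursion to build fixed-width intervals of Chow–Robbins type [6]. In that study the stopping time behaves well at every gain, but coverage breaks down when the gain condition fails. In its ill-conditioned example, raising the gain eventually destroys coverage too.

This leaves a basic question. When the gain is too small, is the information about the root missing from the run, or does averaging merely fail to extract it? We show that both occur, and we find the exponent that separates them. For example, at $c\lambda=0.1$ ordinary averaging needs order $\varepsilon^{-10}$ observations to reach accuracy $\varepsilon$. For a smooth drift, order $\varepsilon^{-10/3}$ observations of the same run suffice, up to logarithms, and no dimension-free guarantee has a better exponent.

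**Related work.** The slow rate $n^{-c\lambda}$ is classical [7], and it is the standard warning against harmonic gains in stochastic optimization [14, Sec. 2.1]. Zhang [21] gives multivariate limit theorems in this regime, and Maulik, Roy and Sadhukhan [13] give higher-order scalar expansions. These results describe the iterates themselves. Regression after a scalar Robbins–Monro experiment was studied by Lai and Robbins [12] and by Frees and Ruppert [9]. Recent lower bounds for averaged stochastic gradient methods treat more slowly decreasing gains [3] or convex averages [22].

The closest methods are extrapolation schemes in the tradition of Anderson [1]. Scieur, d'Aspremont and Bach [20] combine stochastic iterates with signed weights and bound the error through a Chebyshev problem with penalized coefficients. Barré, Taylor and d'Aspremont [2] study a constrained version. We take from them the idea of balancing cancellation against the size of the weights. To our knowledge, the minimax exponent below the critical gain has not been determined before.

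Several of our tools are borrowed: the transform pair behind the Kaiser window [10], Carleman linearization [5], and perturbed test functions [11]. Complex-analytic solutions of other noisy extrapolation and estimation problems appear in [8, 16].

Under the assumptions of Section 2, our contributions are: **(i)** a signed average with error exponent $\beta$, for nonlinear drifts in any dimension (Theorem 1); **(ii)** a sequential fixed-width region with finite-sample coverage, whose stopping time adapts to the unknown $\lambda$ (Theorem 2); **(iii)** matching lower bounds, up to logarithmic factors, for all estimators and stopping rules based on the run, using gradient drifts in dimension $O(\log n)$ (Theorem 3 and Corollary 1).

Section 2 gives the model. Section 3 analyses the signed average, Section 4 treats the sequential procedure, and Section 5 proves optimality. Section 6 tabulates the exponents and Section 7 discusses their scope. Two technical proofs are in the Appendix.

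## 2. Model, recursion, and assumptions

**The recursion.** Let $K\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi_K$, and let $\theta_1\in K$. At step $k$ we observe a response $Y_k$ and update:

$$Y_k=M(\theta_k)+\xi_k,\qquad \theta_{k+1}=\Pi_K\Bigl[\theta_k+\frac ckY_k\Bigr].\tag{1}$$

The drift $M$ is unknown and has root $\theta_0$. Put $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. The *run* up to time $n$ is $(\theta_k,Y_k)_{k\le n}$. Estimators and stopping rules are possibly randomized functions of the run. They may depend on $K$ and on the constants below.

### Regularity conditions

Fix $c>0$, $s>1$, $L\ge1$ and a floor $\iota>0$. Put $q=\lceil s\rceil-1$. For a map $g$ on $K$, let $\|g\|_s$ be the largest of the numbers $\sup_K\|D^jg\|$, $0\le j\le q$, and the $(s-q)$-Hölder constant of $D^qg$. Derivatives carry the multilinear operator norm.

**Assumption 1 (projection).** $K$ has diameter at most $L$ and contains the ball of radius $1/L$ about $\theta_0$.

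**Assumption 2 (monotonicity).** $\langle\theta-\theta_0,M(\theta)\rangle\le-\iota|\theta-\theta_0|^2$ on $K$.

**Assumption 3 (smoothness).** $\|M\|_s\le L$.

**Assumption 4 (noise).** $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[|\xi_k|^2\mid\mathcal F_{k-1}]\le L^2$.

**Assumption 5 (information).** $H=-DM(\theta_0)$ is symmetric, with least eigenvalue at least $\lambda$.

A *problem* consists of $d,K,\theta_1,M$ and the noise law. For $\lambda\ge\iota$, let $\mathcal Q(\lambda)$ be the class of problems, of all dimensions, satisfying Assumptions 1–5. Define

$$a=\min\{c\lambda,\tfrac12\},\qquad \rho=\min\{sa,\tfrac12\},\qquad b=\rho-a,\qquad \beta=\beta(a)=\sqrt{\rho^2-b^2}.\tag{2}$$

Since $\beta^2=a(2\rho-a)$, this is the exponent in the abstract. It exceeds $a$ when $a<1/2$, and equals $1/2$ when $a=1/2$.

**Remark 1 (censored regression).** Suppose the hazard given a bounded covariate $X$ is $e^{\theta_0^\top X}$, and the censoring time is bounded and conditionally independent of the lifetime. With observed time $U$ and failure indicator $\delta$, the score is $X(\delta-Ue^{\theta^\top X})$. Take this score at $\theta_k$ as the response. Then $H$ is the Fisher information $I$. If $I$ is nonsingular and $\theta_0\in\operatorname{int}K$, the assumptions hold for every $s$, with $\lambda=\lambda_{\min}(I)$ and suitable $L,\iota$.

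**Notation.** Throughout, $T=\log n$. The letter $C$ denotes constants depending only on $c,s,L,\iota,\lambda$ and, where relevant, the confidence level. They never depend on $d$ or $n$. We write $u\lesssim v$ for $u\le CT^Cv$.

## 3. Theory of the signed average

Let $J_0$ be the Bessel function of order zero. For a horizon $n$ define

$$w_k=\frac{k^{\rho-1}}{Z_n}\,J_0\Bigl(b\sqrt{\log^2n-\log^2k}\Bigr),\qquad \hat\theta_n=\Pi_K\Bigl[\sum_{k=1}^nw_k\theta_k\Bigr],\tag{3}$$

where $Z_n$ makes the weights sum to one.

**Theorem 1 (rate of the signed average).** There is a constant $C$ such that, for all $n\ge C$ and every problem in $\mathcal Q(\lambda)$,

$$\mathbb P\bigl\{|\hat\theta_n-\theta_0|>n^{-\beta}(\log n)^C\bigr\}\le\frac C{\log n}.$$

**Remark 2 (negative weights are needed).** Take $d=1$, $K=[-1,1]$, $M(\theta)=-\lambda\theta$, $\theta_1=1$ and no noise, with $c\lambda<1/2$. Then $\theta_k=\prod_{j<k}(1-a/j)$ decreases and has order $k^{-a}$. Every convex combination of $\theta_1,\dots,\theta_n$, even a data-dependent one, has error at least $\theta_n$.

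The proof of Theorem 1 needs three lemmas. The first shows that the weights suppress all transients $k^{-\mu}$, $\mu\ge a$, at once.

**Lemma 1 (Bessel weights).** For $n\ge C$ we have $Z_n\ge n^\beta$, so that $|w_k|\le n^{-\beta}k^{\rho-1}$. Moreover, the entire functions

$$F_k(\mu)=\sum_{j=k}^nw_j\,(k/j)^\mu,\qquad 1\le k\le n,$$

satisfy $|F_k(\mu)|\lesssim n^{-\beta}k^\rho$ for every complex $\mu$ within distance $T^{-2}$ of $[a,\infty)$. The constants depend only on a positive lower bound for $a$.

**Proof.** Put $v(t)=J_0(b\sqrt{T^2-t^2})$ on $[-T,T]$. The bounds $|J_0|\le1$ and $|J_0'(x)/x|\le1/2$ give $|v|\le1$ and $|v'|\le T$. We use the classical identity

$$\int_{-T}^Te^{zt}v(t)\,dt=\frac{2\sinh\bigl(T\sqrt{z^2-b^2}\bigr)}{\sqrt{z^2-b^2}},\qquad z\in\mathbb C.$$

Indeed, both sides equal $2T$ times the mean of $\exp\{T(z\omega_1+ib\omega_2)\}$ over $\omega$ in the unit sphere of $\mathbb R^3$.

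Let $|z|\le3/4$ and $\operatorname{Re}z\ge-T^{-2}$. The integral over $[-T,0]$ is $O(T)$. The derivative of $x^{z-1}v(\log x)$ on $[1,n]$ is $O(Tx^{-5/4})$. Comparing the sum with the integral gives

$$\sum_{k=1}^nk^{z-1}v(\log k)=\frac{2\sinh\bigl(T\sqrt{z^2-b^2}\bigr)}{\sqrt{z^2-b^2}}+O(T).\tag{4}$$

At $z=\rho$ this reads $Z_n=n^\beta/\beta+O(T)$, which proves the first claim.

Suppose $\mu$ is within $T^{-2}$ of $[a,\rho]$, and put $z=\rho-\mu$. Then $z^2-b^2$ is within $2T^{-2}$ of $(-\infty,0]$, so $|\operatorname{Re}\sqrt{z^2-b^2}|\le\sqrt2/T$. Since $|\sinh(Ty)/y|\le Te^{T|\operatorname{Re}y|}$, equation (4) gives $|F_1(\mu)|\le CTn^{-\beta}$. Therefore

$$|F_k(\mu)|=\Bigl|k^\mu F_1(\mu)-\sum_{j<k}w_j(k/j)^\mu\Bigr|\le Cn^{-\beta}k^\rho\Bigl(T+\sum_{j<k}\frac1j\Bigr).$$

If instead $\mu$ is within $T^{-2}$ of $[\rho,\infty)$, then $|(k/j)^\mu|\le C(k/j)^\rho$ for $k\le j\le n$. The definition of $F_k$ then gives $|F_k(\mu)|\le Cn^{-\beta}k^\rho\sum_{j\le n}1/j$. $\square$

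### Linearization on polynomials

Let $\mathcal P$ be the space of polynomials $p:\mathbb C^d\to\mathbb C$ of degree at most $q$ with $p(0)=0$. Give it the norm $\|p\|=\sup_{|x|\le1}|p(x)|$. Averaging over $x\mapsto e^{i\phi}x$ shows that taking a homogeneous part of a polynomial does not increase this norm. By homogeneity and Cauchy's estimates, $p$ and its first two derivatives are bounded by $C\|p\|$ on $\{|x|\le L\}$.

Let $M_q(x)$ be the Taylor polynomial of degree $q$ of $M(\theta_0+x)$. Complexifying a $j$-linear map multiplies its norm by at most $2^j$, so $|M_q|\le C$ on the complex unit ball. Define an operator $B$ on $\mathcal P$ by letting $Bp$ consist of the terms of degree at most $q$ in $-c\,Dp(x)M_q(x)$. Then $\|B\|\le C$. The discarded terms have degree at least $q+1\ge s$, so

$$\bigl|c\,Dp(x)M(\theta_0+x)+(Bp)(x)\bigr|\le C\|p\|\,|x|^s,\qquad \theta_0+x\in K.\tag{5}$$

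The next bound needs no separation or non-resonance condition on the eigenvalues of $H$.

**Lemma 2 (dimension-free functional calculus).** Let $\mathcal J=[a,\,cqL+1]$. For every entire function $F$,

$$\|F(B)\|\le C\max_{0\le j\le q+1}\ \sup_{\mathcal J}|F^{(j)}|.$$

**Proof.** Write $B=B_0+B_1$, where $(B_0p)(x)=c\,Dp(x)Hx$ preserves degree and $B_1$ raises it. Both have norm at most $C$. Since $B$ is block triangular, it has the eigenvalues of $B_0$. These are sums of between one and $q$ eigenvalues of $cH$, so they lie in $\mathcal J$.

For real $\tau$ we have $(e^{i\tau B_0}p)(x)=p(e^{i\tau cH}x)$. The matrix $e^{i\tau cH}$ is unitary, so $e^{i\tau B_0}$ is a degree-preserving isometry. In the iterated Duhamel expansion of $e^{i\tau B}$, every term with $q$ or more factors $B_1$ vanishes. Hence

$$\|e^{i\tau B}\|\le C(1+|\tau|)^{q-1}.$$

In particular, the Jordan blocks of $B$ have size at most $q$.

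Let $A$ denote the maximum in the statement. Extend $F|_{\mathcal J}$ to a compactly supported function $\tilde F$ with $C^{q+1}$ norm at most $CA$, using the Taylor polynomials at the endpoints and a fixed cutoff. Then $\tilde F(\mu)=\int e^{i\tau\mu}f(\tau)\,d\tau$ with $|f(\tau)|\le CA(1+|\tau|)^{-q-1}$. This formula may be differentiated $q-1$ times. Checking on each Jordan block therefore gives $F(B)=\int e^{i\tau B}f(\tau)\,d\tau$, and the integral has norm at most $CA$. $\square$

### The pathwise bound

Put $x_k=\theta_k-\theta_0$ and $S_k=c\sum_{j\ge k}\xi_j/j$. The series converges almost surely, and $\mathbb E|S_k|^2\le C/k$. Define

$$e_k=\frac{(1+|Y_k|)\bigl(|x_k|^s+|S_k|+|S_{k+1}|\bigr)}k+\frac{1+|Y_k|^2}{k^2},\qquad \Xi_n=\sum_{k=1}^nk^\rho e_k.$$

**Lemma 3 (size of the error terms).** Uniformly over $\mathcal Q(\lambda)$, $\mathbb P\{\Xi_n>CT^C\}\le C/T$.

The proof is in the Appendix.

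**Proposition 1 (pathwise bound).** For $n\ge C$, almost surely,

$$|\hat\theta_n-\theta_0|+\sup_{\|g\|_s\le1}\Bigl|\sum_{k=1}^nw_kg(\theta_k)-g(\theta_0)\Bigr|\lesssim n^{-\beta}\,\Xi_n,\tag{6}$$

where $g$ is real-valued. If the weights are built from any $a'\in[a/2,a]$ in place of $a$, then (6) holds with exponent $\beta(a')$, uniformly in $a'$.

**Proof.** *Step 1 (one update).* Write $x_{k+1}=x_k+cY_k/k+\pi_k$, where $\pi_k$ is the projection correction. Both $|\pi_k|$ and $|x_{k+1}-x_k|$ are at most $c|Y_k|/k$. By Assumption 1, $\pi_k=0$ unless $|x_k|>1/(2L)$ or $c|Y_k|/k>1/(2L)$. Hence $|\pi_k|\le Ce_k$.

For $p\in\mathcal P$ put $\Psi_k(p)=p(x_k)+Dp(x_k)S_k$. Since $S_k=c\xi_k/k+S_{k+1}$,

$$\Psi_{k+1}(p)-\Psi_k(p)=p(x_{k+1})-p(x_k)-\frac ckDp(x_k)\xi_k+\bigl[Dp(x_{k+1})-Dp(x_k)\bigr]S_{k+1}.$$

By Taylor's formula, the right side is $(c/k)Dp(x_k)M(\theta_k)+O(\|p\|e_k)$. By (5), this equals $-\Psi_k(Bp)/k+O(\|p\|e_k)$. We also have $|\Psi_k(p)|\le C\|p\|(1+|S_k|)$ and $(k/(k+1))^B=\mathrm{Id}-B/k+O(k^{-2})$. Consequently

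$$\Bigl|\Psi_{k+1}(p)-\Psi_k\Bigl(\bigl(\tfrac k{k+1}\bigr)^Bp\Bigr)\Bigr|\le C\|p\|e_k\qquad\text{for all }p\in\mathcal P.\tag{7}$$

*Step 2 (telescoping).* Fix $p$, and set $p_k=F_k(B)p$ and $p_{n+1}=0$. Lemma 1, Cauchy's estimates on discs of radius $T^{-2}$, and Lemma 2 give $\|p_k\|\lesssim n^{-\beta}k^\rho\|p\|$. The definition of $F_k$ gives $p_k=w_kp+(k/(k+1))^Bp_{k+1}$. By (7),

$$w_k\Psi_k(p)=\Psi_k(p_k)-\Psi_{k+1}(p_{k+1})+O(\|p_{k+1}\|e_k).$$

Sum over $k$, and use $1+|S_1|\le\Xi_n$ and $\sum_k|w_k||S_k|\le n^{-\beta}\Xi_n$. This yields

$$\Bigl|\sum_{k=1}^nw_kp(x_k)\Bigr|\lesssim n^{-\beta}\,\Xi_n\|p\|\qquad\text{for all }p\in\mathcal P.\tag{8}$$

*Step 3 (conclusion).* Recall that $\sum_kw_k=1$ and that $\Pi_K$ is a contraction. Taking $p$ linear in (8) bounds $|\hat\theta_n-\theta_0|$. If $\|g\|_s\le1$, then $g(\theta_0+x)-g(\theta_0)=p(x)+O(|x|^s)$ for some $p\in\mathcal P$ with $\|p\|\le C$. Since $\sum_k|w_k||x_k|^s\le n^{-\beta}\Xi_n$, we obtain (6).

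For $a'\in[a/2,a]$, Lemma 1 holds uniformly near $[a',\infty)\supset\mathcal J$, and the corresponding value of $\rho$ is no larger. The same argument applies. $\square$

**Proof of Theorem 1.** Combine Proposition 1 with Lemma 3. $\square$

## 4. Sequential procedure and its stopping time

The weights (3) depend on $\lambda$. We remove this dependence by computing, for each of several candidate averages, a radius that is valid whether or not the candidate is correctly tuned.

**The procedure.** Fix a confidence level $\gamma\in(0,1)$ and a radius $\varepsilon>0$. Inspect the run at the times $n=2^j$, $j\ge2$. At such a time, form the weights (3) for each $a'\in\{i/(2j):1\le i\le j\}$, omitting any with $Z_n=0$. For a candidate $w$, let $\hat\theta(w)$ be its projected average and put

$$\zeta(w)=\sup_{\|g\|_s\le1}\Bigl|\sum_kw_kg(\theta_k)-g(\hat\theta(w))\Bigr|,$$

$$R(w)=\frac1\iota\Biggl\{\Bigl|\sum_kw_kY_k\Bigr|+L\,\zeta(w)+L\Bigl(\frac{j^3}{1-\gamma}\sum_kw_k^2\Bigr)^{1/2}\Biggr\}.\tag{9}$$

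Both are functions of the run. Let $N_\varepsilon$ be the first inspection time at which some candidate has $R(w)\le\varepsilon$. Report the closed ball $\mathcal B_\varepsilon$ of radius $\varepsilon$ about $\hat\theta(w)$ for the first such candidate. The rule uses $K,s,L,\iota$, and does not use $\lambda$.

**Theorem 2 (coverage and adaptive stopping).**

(i) For every problem in $\mathcal Q(\iota)$ and every $\varepsilon>0$, we have $N_\varepsilon<\infty$ almost surely and $\mathbb P\{\theta_0\in\mathcal B_\varepsilon\}\ge\gamma$.

(ii) For each $\lambda\ge\iota$, with $\beta$ as in (2), there is a constant $C$ such that for $\varepsilon\le1/C$ and every problem in $\mathcal Q(\lambda)$,

$$\mathbb P\bigl\{N_\varepsilon>\varepsilon^{-1/\beta}\log^C(1/\varepsilon)\bigr\}\le\frac C{\log(1/\varepsilon)}.$$

**Proof.** *Stopping time.* For large $n=2^j$, choose the grid point $a'\in(a-1/(2j),\,a]$. The function $\beta(\cdot)$ is Lipschitz on $[a/2,a]$, so $n^{-\beta(a')}\le Cn^{-\beta}$.

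Apply Proposition 1 to this candidate. Functions with $\|g\|_s\le1$ are 1-Lipschitz, and they include $\langle e,M\rangle/L$ for every unit vector $e$. Hence

$$\zeta(w)+\Bigl|\sum_kw_kM(\theta_k)\Bigr|\lesssim n^{-\beta}\,\Xi_n.$$

Lemma 1 and $\rho\le1/2$ give $\sum_kw_k^2\lesssim n^{-2\beta}$. The weights are deterministic, so

$$\mathbb E\Bigl|\sum_kw_k\xi_k\Bigr|^2\le L^2\sum_kw_k^2.\tag{10}$$

By Lemma 3 and Chebyshev's inequality, $R(w)\lesssim n^{-\beta}$ with probability at least $1-C/T$. Take for $n$ the largest power of two not exceeding $\varepsilon^{-1/\beta}\log^{C'}(1/\varepsilon)$, with $C'$ large. This proves (ii). Letting $n\to\infty$ at fixed $\varepsilon$ shows that $N_\varepsilon<\infty$ almost surely.

*Coverage.* By (10), for each candidate at time $2^j$, the norm of $\sum_kw_k\xi_k$ exceeds the last term in the braces of (9) with probability at most $(1-\gamma)j^{-3}$. The sum of these probabilities over all candidates and times is at most $(1-\gamma)\sum_{j\ge2}j^{-2}<1-\gamma$. Outside the exceptional event, every candidate satisfies

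$$\iota|\hat\theta(w)-\theta_0|\le|M(\hat\theta(w))|\le\Bigl|\sum_kw_kM(\theta_k)\Bigr|+L\,\zeta(w)\le\iota R(w).$$

The first inequality comes from Assumption 2. This proves (i). $\square$

## 5. Optimality of the exponent

Throughout this section, $\iota\le\lambda<1/(2c)$ and $L\ge2\max\{1,1/c\}$. Thus $a<\rho$.

**Theorem 3 (minimax lower bound).** There is a constant $C$ with the following property. For every $n\ge C$ and every estimator $\tilde\theta_n$ based on the run up to time $n$, some problem in $\mathcal Q(\lambda)$ with $d\le5\log n+3$ satisfies

$$\mathbb P\bigl\{|\tilde\theta_n-\theta_0|>n^{-\beta}(\log n)^{-C}\bigr\}\ge\tfrac12.$$

Its drift is $-\nabla f$ for a $\lambda$-strongly convex $f$. If $sa\ge1/2$, one may take $f$ quadratic and the noise i.i.d. isotropic Gaussian. If $sa<1/2$, one may take the noise to be zero.

The proof hides a constant of size $n^{-\beta}$ behind $O(\log n)$ transients. Put

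$$a_n=a+1/T,\qquad m=\lceil5T\rceil,\qquad \varphi(x,\mu)=\Gamma(x-\mu)/\Gamma(x).$$

Then $\varphi(k+1,\mu)=(1-\mu/k)\varphi(k,\mu)$, and $\varphi(k,\mu)$ has order $k^{-\mu}$ uniformly for $0\le\mu\le1/2$. Let $\mu_1^\circ,\dots,\mu_m^\circ$ be the zeros of the Chebyshev polynomial of degree $m$, mapped affinely to $[a_n,\rho]$. They are at distance at least $m^{-2}/C$ from each other and from the endpoints.

**Lemma 4 (a hidden constant).** Let $n\ge C$ and $|\mu_i-\mu_i^\circ|\le m^{-4}$ for all $i$. There are real numbers $\eta\in[n^{-\beta}/C,\,1]$ and $\alpha_1,\dots,\alpha_m$, with $\sum_i|\alpha_i|\lesssim1$, such that

$$r(t)=\eta+\sum_{i=1}^m\alpha_i\varphi(e^t,\mu_i)$$

satisfies $|r^{(j)}(t)|\lesssim e^{-\rho t}$ for $-\frac14\le t\le T+1$ and $0\le j\le q+2$.

The proof is in the Appendix.

**Proof of Theorem 3.** We construct the problems for $c=1$. Dividing the responses by $c$ gives the general case. Let $K$ be the unit ball.

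### The noise-limited case: $\rho=1/2$

*Step 1 (a Gaussian prior).* Let $d=m+1$, $\theta_1=0$ and $\sigma=m^{-6}$, and let the $\xi_k$ be independent $\mathcal N(0,\sigma^2\mathrm{Id})$. Consider the linear space of fields $M(\theta)=v-H\theta$ with $H$ symmetric, with Euclidean norm $|M|_*^2=|v|^2+\|H\|_{\mathrm F}^2$. Draw $M$ from the Gaussian law on this space with covariance $\sigma^2\mathrm{Id}$ and mean

$$M^\circ(\theta)=-\operatorname{diag}(\mu_1^\circ,\dots,\mu_m^\circ,1)\,\theta.$$

Each $\theta_k$ is a function of the earlier responses. By Bayes' formula, the posterior of $M$ is therefore Gaussian, with precision form

$$\|\Delta\|_n^2=\sigma^{-2}\Bigl(|\Delta|_*^2+\sum_{k\le n}|\Delta(\theta_k)|^2\Bigr).$$

Given the run and any auxiliary randomization, $M(\tilde\theta_n)$ is a Gaussian vector. Its largest directional standard deviation is

$$\Sigma=\max_{\Delta\ne0}\frac{|\Delta(\tilde\theta_n)|}{\|\Delta\|_n}.$$

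Bounding the normal density in that direction gives

$$\mathbb P\{|M(\tilde\theta_n)|\le\Sigma/T\}\le1/T.\tag{11}$$

We now bound $\Sigma$ from below. Since $\Sigma$ is a maximum, the test field $\Delta$ may depend on $M$ as well as on the run.

*Step 2 (a typical run).* Since $\mathbb E|M-M^\circ|_*^2\le Cm^{-10}$, the event $E=\{|M-M^\circ|_*\le m^{-4}\}$ has probability tending to one. Condition on a field $M\in E$.

By Weyl's inequality, $H$ has eigenvalues $\mu_1,\dots,\mu_m\in[a_n,1/2]$ as in Lemma 4, and one more eigenvalue $\mu_d\in[3/4,5/4]$. Also $|\theta_0|\le m^{-4}/a$. So the problem belongs to $\mathcal Q(\lambda)$ for large $n$. Let $\mathbf e_1,\dots,\mathbf e_d$ be corresponding orthonormal eigenvectors.

First run the recursion without projection. In this basis,

$$x_{k+1,i}=(1-\mu_i/k)x_{k,i}+\xi_{k,i}/k.$$

The process $|x_k|^2+d\sigma^2\sum_{j\ge k}j^{-2}$ is a nonnegative supermartingale whose initial value tends to zero. By the maximal inequality, $\sup_k|x_k|\le1/2$ with probability tending to one. On that event the projected and unprojected runs coincide.

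For $i\le m$, put $W_i=x_{n,i}/\varphi(n,\mu_i)$ and $z_{k,i}=x_{k,i}-W_i\varphi(k,\mu_i)$. The increments of $x_{k,i}/\varphi(k,\mu_i)$ are $\xi_{k,i}/(k\varphi(k+1,\mu_i))$. Thus $W_i$ is Gaussian with standard deviation at least $\sigma/\Gamma(2-\mu_i)\ge\sigma$, and

$$\mathbb Ez_{k,i}^2\le C\sum_{j=k}^nj^{-2}(j/k)^{2\mu_i}\le CT/k.$$

Since $\mu_d\ge3/4$, we also have $\mathbb Ex_{k,d}^2\le C/k$. A union bound and Markov's inequality show that, with probability tending to one uniformly on $E$,

$$\min_{i\le m}|W_i|\ge\sigma m^{-2},\qquad \sum_{k\le n}\Bigl(x_{k,d}^2+\sum_{i\le m}z_{k,i}^2\Bigr)\le T^4.\tag{12}$$

*Step 3 (the test field).* Suppose that (12) holds and that the projection is inactive. With $\eta,\alpha_i$ from Lemma 4, put $u=\sum_{i\le m}(\alpha_i/W_i)\mathbf e_i$. Then $|u|\lesssim1$. Define

$$\Delta(\theta)=\bigl(\eta+\langle u,\theta-\theta_0\rangle\bigr)\mathbf e_d+\langle\mathbf e_d,\theta-\theta_0\rangle\,u.$$

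Its linear part is symmetric, and $|\Delta|_*\lesssim1$. Along the run,

$$\Delta(\theta_k)=\Bigl(r(\log k)+\sum_{i\le m}u_iz_{k,i}\Bigr)\mathbf e_d+x_{k,d}\,u.$$

Since $r(\log k)^2\lesssim1/k$, (12) gives $\|\Delta\|_n\lesssim1$.

Write $\ell=|\tilde\theta_n-\theta_0|$. Then $|\Delta(\tilde\theta_n)|\ge\eta-2|u|\ell$ and $|M(\tilde\theta_n)|\le2\ell$. Outside the event in (11),

$$2\ell\ge\frac{\eta-2|u|\ell}{T\|\Delta\|_n},\qquad\text{so}\qquad \ell\ge\frac{\eta}{2T\|\Delta\|_n+2|u|}\ge\frac{n^{-\beta}}{CT^C}.$$

This inequality and $E$ hold together with probability tending to one under the joint law. For large $n$, the inequality therefore has probability at least $1/2$ for some fixed $M\in E$.

### The smoothness-limited case: $\rho=sa<1/2$

We construct two objectives with the same noiseless run and separated minimizers.

*Step 1 (the first objective).* Let $d=m+2$ and write $\theta=(u_0,\dots,u_m,y)$. Put $\mu_0=a_n$, $\mu_i=\mu_i^\circ$ for $i\ge1$, and

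$$f_0(\theta)=\tfrac12\Bigl(\sum_{i=0}^m\mu_iu_i^2+y^2\Bigr).$$

Start at $u_i=\varphi(1,\mu_i)/m$, $y=0$. The noiseless run for $-\nabla f_0$ stays inside $K$. At time $k$ it has $u_i=\varphi(k,\mu_i)/m$ and $y=0$.

*Step 2 (the coordinate $u_0$ as a clock).* Let $U(t)=\varphi(e^t,a_n)/m$ on $[-\frac14,T+1]$. Since $(\log\Gamma)''(x)\ge1/x$, we have $(\log U)'\le-a_n$. By the Stirling estimate (15) in the Appendix, the derivatives of $\log U$ of orders $1,\dots,q+2$ are bounded, and $U(t)$ has order $e^{-at}/m$. The inverse function therefore satisfies $|t^{(j)}(u_0)|\le Cu_0^{-j}$ for $1\le j\le q+2$.

Take $r$ from Lemma 4. Let $\chi_1$ be a smooth cutoff with bounded derivatives, equal to one on $[0,T]$ and supported in $(-\frac14,T+1)$. Put $g(u_0)=(\chi_1r)(t(u_0))$ on the range of $U$, and $g=0$ elsewhere. Then $g$ is smooth and vanishes near zero. Since $\rho=sa$,

$$g(U(\log k))=r(\log k)\quad(k\le n),\qquad |g^{(j)}(u_0)|\lesssim u_0^{s-j}\quad(u_0>0,\ j\le q+2).$$

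*Step 3 (the perturbation).* Let $\chi_2$ be smooth and supported in $[-1,1]$, with $\chi_2(0)=1$. Define

$$\Phi(\theta)=y\,\Bigl\{\eta+m\sum_{i=1}^m\alpha_iu_i-g(u_0)\chi_2(y/u_0)\Bigr\}.$$

Both factors vanish at each $\theta_k$, $k\le n$. Hence $\nabla\Phi(\theta_k)=0$ for these $k$, whereas $|\nabla\Phi(0)|=\eta$.

We claim that $\|\nabla\Phi\|_s\lesssim1$. Only the term $G(u_0,y)=y\,g(u_0)\chi_2(y/u_0)$ needs checking. It is supported where $|y|\le u_0\le1$. Writing $P=(u_0,y)$, we get $\|D^jG(P)\|\lesssim|P|^{s+1-j}$ for $j\le q+2$. This bounds the derivatives up to order $q+1$.

For the Hölder constant, let $|P|\ge|P'|$. If $|P-P'|\ge|P|/2$, apply the bound of order $q+1$ at both points. Otherwise integrate the bound of order $q+2$ along the segment. In both cases

$$\|D^{q+1}G(P)-D^{q+1}G(P')\|\lesssim|P-P'|^{s-q},$$

which proves the claim.

*Step 4 (two indistinguishable problems).* Choose $C_0$ so that $\|T^{-C_0}\nabla\Phi\|_s\le1/T$, and put $f_1=f_0+T^{-C_0}\Phi$. On $K$, the Hessian of $f_1$ lies between $a\,\mathrm{Id}$ and $2\,\mathrm{Id}$. Its minimizer therefore has norm between $T^{-C_0}\eta/2$ and $T^{-C_0}\eta/a$, while that of $f_0$ is zero.

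Both problems belong to $\mathcal Q(\lambda)$, and they generate the same run up to time $n$. On one of them, $\tilde\theta_n$ errs by at least $T^{-C_0}\eta/4$ with probability at least $1/2$. $\square$

**Corollary 1 (optimal fixed-width exponent).** Let $\gamma>1/2$. Consider any procedure based on the run that stops at a time $N$ and reports a ball of radius $\varepsilon$, with coverage at least $\gamma$ on $\mathcal Q(\lambda)$. If $\varepsilon\le1/C$, some problem in $\mathcal Q(\lambda)$ of dimension $O(\log(1/\varepsilon))$ satisfies

$$\mathbb P\bigl\{N>\varepsilon^{-1/\beta}\log^{-C}(1/\varepsilon)\bigr\}\ge\gamma-\tfrac12.$$

Thus the exponent in Theorem 2(ii) cannot be improved, even if $\lambda$ is known.

**Proof.** Let $n=\lfloor\varepsilon^{-1/\beta}\log^{-C}(1/\varepsilon)\rfloor$, with $C$ so large that the threshold in Theorem 3 is at least $\varepsilon$. Let $\tilde\theta_n$ be the reported centre if $N\le n$, and $\theta_1$ otherwise. For the problem supplied by Theorem 3,

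$$\tfrac12\le\mathbb P\{|\tilde\theta_n-\theta_0|>\varepsilon\}\le\mathbb P\{N>n\}+1-\gamma.\qquad\square$$

## 6. Numerical values and practical guidance

Table 1. Error exponents computed from (2). An exponent $\beta$ corresponds to $\varepsilon^{-1/\beta}$ observations, up to logarithmic factors.

| $a=c\lambda$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|
| convex averages | 0.010 | 0.050 | 0.100 | 0.200 | 0.300 | 0.400 |
| optimal, $s=2$ | 0.017 | 0.087 | 0.173 | 0.346 | 0.458 | 0.490 |
| optimal, $s\ge1/(2a)$ | 0.099 | 0.218 | 0.300 | 0.400 | 0.458 | 0.490 |

**A slightly subcritical gain costs little.** When $sa\ge1/2$, the loss $\frac12-\beta$ is quadratic in $\frac12-a$. For convex averages it is linear. At $a=0.3$, the smallest value simulated in [4], the sample-size exponent falls from $3.33$ to $2.18$.

**Practical guidance.** For a given horizon and a given lower bound on $\lambda$, the estimator (3) needs one vector accumulator and one scalar accumulator. Its cost per update is $O(d)$, as for ordinary averaging. The rule of Section 4 stores the run and evaluates the supremum $\zeta$, and we make no claim about its computational cost. The logarithmic powers in our bounds depend on the class constants and have not been optimized, so Table 1 is not a finite-sample prediction.

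## 7. Discussion and open problems

**Where the square root comes from.** In the variable $z=\rho-\mu$, the slow transients fill the segment $[0,b]$ and the root corresponds to $z=\rho$. Noise and Taylor remainders mask everything that decays as fast as $k^{-\rho}$, which corresponds to $\operatorname{Re}z\le0$. The function $\operatorname{Re}\sqrt{z^2-b^2}$ is positive and harmonic in the right half-plane slit along $[0,b]$, and vanishes on its boundary. Its value at $\rho$ is $\beta$. Lemmas 1 and 4 use this function with opposite signs.

**Scope of the lower bound.** Theorem 3 allows the dimension to grow logarithmically. It does not exclude faster rates in a fixed dimension. It also concerns the run alone. A procedure that changes the gain, or evaluates a known score at other parameter values, uses additional information.

**Above the threshold.** We do not use the limiting variance $I^{-1}$ stated in [4, Thm. 1], which needs a correction for harmonic gains. Consider the scalar linear model with slope $-I$, noise variance $I$ and $cI>1/2$. The coefficient of $\xi_k$ in the ordinary average is asymptotically $(c/n)\int_{k/n}^1u^{cI-2}du$, so the limiting variance is $I^{-1}\cdot2cI/(2cI-1)$. At $cI=1,2,3$ this factor gives coverages $0.83$, $0.91$, $0.93$ for a nominal $0.95$, close to the values $0.83$, $0.90$, $0.92$ reported there.

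**Open problems.** (i) The exact logarithmic factors; (ii) the exponent for nonsymmetric Jacobians with spectrum in a prescribed complex region; (iii) a version of the adaptive stopping rule with small memory.

## 8. Conclusion

Under Assumptions 1–5, a Robbins–Monro run with $a=c\lambda<1/2$ has dimension-free minimax error exponent $\min\{\sqrt{a(1-a)},\,a\sqrt{2s-1}\}$. This lies strictly between the exponent $a$ of convex averaging and the parametric exponent $1/2$. A signed average attains it, and a sequential fixed-width region attains the corresponding sample-size exponent without knowledge of $\lambda$.

## Appendix: Remaining proofs

*Size of the error terms (Lemma 3).* We use the following elementary fact. If $0\le u_k\le C$ and $u_{k+1}\le(1-\kappa/k)u_k+Ck^{-2}$ for $k\ge C$, with $\kappa>0$, then $u_k\le Ck^{-\min(\kappa,1)}\log(2k)$.

Let $\bar s=\max(s,2)$. Put $V(x)=|x|^{\bar s}$ for $|x|\le L$, and continue $V$ beyond $L$ by its second-order Taylor polynomial in the radius. Then $V$ is radially increasing and has Hessian bounded by $C$. Since $|x_{k+1}|\le|x_k+cY_k/k|$,

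$$\mathbb E[V(x_{k+1})\mid\mathcal F_{k-1}]\le V(x_k)+\frac{\bar sc}k|x_k|^{\bar s-2}\langle x_k,M(\theta_k)\rangle+\frac C{k^2}.\tag{13}$$

By Assumption 2 and the fact above, $\mathbb E|x_k|^{\bar s}\le Ck^{-\nu_1}$ for some $\nu_1>0$ depending only on the class.

Let $\nu=\min(s-1,1)$. Assumptions 3 and 5 give $c\langle x_k,M(\theta_k)\rangle\le-(a-C_1|x_k|^\nu)|x_k|^2$. Put

$$h_k=\frac{\bar sC_1|x_k|^\nu}k,\qquad \Lambda_k=\exp\Bigl(-2\sum_{j<k}h_j\Bigr).$$

For $k\ge2\bar sa$ we have $1-\bar sa/k+h_k\le(1-\bar sa/k)e^{2h_k}$. The variable $\Lambda_{k+1}$ is $\mathcal F_{k-1}$-measurable and at most one. So (13) yields

$$\mathbb E[\Lambda_{k+1}V(x_{k+1})]\le(1-\bar sa/k)\,\mathbb E[\Lambda_kV(x_k)]+Ck^{-2}.$$

Use the elementary fact again, together with Jensen's inequality and $s/\bar s>1/2$. This gives

$$\mathbb E[\Lambda_k|x_k|^s]\le\bigl(\mathbb E[\Lambda_kV(x_k)]\bigr)^{s/\bar s}\le Ck^{-\rho}\log(2k).$$

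We also have $\mathbb E[|Y_k|^2\mid\mathcal F_{k-1}]\le C$. By Cauchy–Schwarz, $\mathbb E[(1+|Y_k|)(|S_k|+|S_{k+1}|)]\le Ck^{-1/2}$. Hence $\mathbb E[\Lambda_ke_k]\le Ck^{-1-\rho}\log(2k)$. Since $\Lambda_k$ is nonincreasing, $\mathbb E[\Lambda_n\Xi_n]\le CT^2$. Therefore $\Lambda_n\Xi_n\le T^3$ with probability at least $1-C/T$.

It remains to bound $\Lambda_n^{-1}$. We have $h_k\le C/k$ surely, and $\mathbb Eh_k\le Ck^{-1-\nu_2}$ for some $\nu_2>0$. Let $k_0=\lceil T^{1/\nu_2}\rceil$. By Markov's inequality, $\sum_{k\ge k_0}h_k\le1$ with probability at least $1-C/T$. On that event $\Lambda_n^{-1}\le Ck_0^C\le CT^C$. $\square$

*The hidden constant (Lemma 4).*

*Step 1 (a continuous mixture).* Put $b_n=\rho-a_n$ and $\Omega=\{\operatorname{Re}z>0\}\setminus(0,b_n]$. Using the principal square root, define on $\Omega$

$$Q(z)=\frac{\exp\bigl\{-(T+1)\sqrt{z^2-b_n^2}\bigr\}}{z-\rho}\Bigl(\frac{2\rho}{z+\rho}\Bigr)^{q+3}.$$

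Its only pole is at $\rho$, with residue $\eta=\exp\{-(T+1)\sqrt{\rho^2-b_n^2}\}$. This square root equals $\beta+O(1/T)$, so $n^{-\beta}/C\le\eta\le1$.

On the imaginary axis and on both banks of the slit, the exponential in $Q$ has modulus one. At infinity in $\Omega$ we have $\sqrt{z^2-b_n^2}=z+O(1/|z|)$. So for $t\le T+1$, the integrals of $e^{zt}Q(z)$ over large right semicircles tend to zero. The residue theorem gives

$$\eta e^{\rho t}=\frac1{2\pi i}\int_{\partial\Omega}e^{zt}Q(z)\,dz.$$

The values of $Q$ on the two banks are complex conjugates. They are bounded by $C$, because $|z-\rho|\ge a$ there. The banks therefore contribute $-\int_{a_n}^\rho e^{(\rho-\mu)t}h(\mu)\,d\mu$ for a real function $h$ with $|h|\le C$.

On the imaginary axis, $|Q(z)|\le C(1+|z|)^{-q-4}$. Its contribution $A(t)$ thus has derivatives bounded by $C$ up to order $q+2$. We conclude that

$$r_0(t):=\eta+\int_{a_n}^\rho e^{-\mu t}h(\mu)\,d\mu=e^{-\rho t}A(t),\qquad t\le T+1.\tag{14}$$

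*Step 2 (quadrature).* Let $l_1,\dots,l_m$ be the Lagrange basis at $\mu_1,\dots,\mu_m$, and put $\alpha_i=\int_{a_n}^\rho l_ih$. The Lebesgue constant of the Chebyshev nodes is at most $C\log m$. Markov's polynomial inequality gives $\|P'\|_\infty\le Cm^2\|P\|_\infty$ on $[a_n,\rho]$ when $\deg P<m$. See [17] for both facts. Hence

$$\|P\|_\infty\le C\log m\,\Bigl(\max_i|P(\mu_i)|+Cm^{-2}\|P\|_\infty\Bigr).$$

For large $m$ the last term can be absorbed. So the perturbed nodes also have Lebesgue constant $O(\log m)$, and $\sum_i|\alpha_i|\le C\log m$.

Let $f(\mu)=(-\mu)^je^{-\mu t}$, with $j\le q+2$ and $-\frac14\le t\le T+1$. Cauchy's estimate on unit discs gives $|f^{(m)}|/m!\le Cn^2$ on $[a_n,\rho]$. This interval has length at most $1/2$, so the interpolation error for $f$ is at most $Cn^22^{-m}\le C/n$. Therefore $\eta+\sum_i\alpha_ie^{-\mu_it}$ differs from $r_0(t)$ by at most $C/n\le Ce^{-\rho t}$, and the same holds for their first $q+2$ derivatives.

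*Step 3 (discrete transients).* Stirling's formula gives $x^\mu\varphi(x,\mu)=1+O(1/|x|)$, uniformly for $0\le\mu\le1/2$, $|x|\ge0.6$ and $|\arg x|\le1$. Cauchy's estimate on discs of radius $1/5$ in the variable $t$ yields

$$\Bigl|\frac{d^j}{dt^j}\bigl[e^{\mu t}\varphi(e^t,\mu)-1\bigr]\Bigr|\le Ce^{-t},\qquad t\ge-\tfrac14,\quad j\le q+2.\tag{15}$$

Replacing each $e^{-\mu_it}$ by $\varphi(e^t,\mu_i)$ thus changes the sum, and each of these derivatives, by at most $Ce^{-t}\log m\lesssim e^{-\rho t}$. Together with (14) and Step 2, this proves the lemma. $\square$
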